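# Randomization in Quasiconcave Symmetric Games on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duersch, Oechssler, and Schipper showed that a finite symmetric zero-sum game that is quasiconcave along a line has a pure saddle point. We study how much randomization is needed when the actions form a grid $\{1,\dots,n\}^d$ with $d\ge2$ and payoffs lie in $[-1,1]$. We construct a quasiconcave symmetric zero-sum game in which, for all $1/n\le\varepsilon\le1$, every $\varepsilon$-optimal strategy uses at least $c_d\,\varepsilon^{-2d/(d+1)}$ actions. For $d=2$ this is sharp up to a factor of order $\log n$: in every such game, $O(\varepsilon^{-4/3}\log n)$ actions suffice. For each fixed $d$ we also give an upper bound that is independent of $n$ and of smaller order than $\varepsilon^{-2}$, although for $d\ge3$ a gap between the exponents remains. Exact optimality can require all but at most one of the actions. We apply the bounds to relative payoff games.

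**JEL-Classifications:** C72, C73.

## 1 Introduction

Optimal play in a zero-sum game usually calls for randomization. Over how many actions must a player randomize? Althöfer (1994) and Lipton and Young (1994) showed that with $M$ actions and bounded payoffs, $O(\varepsilon^{-2}\log M)$ actions secure the value up to $\varepsilon$. This order cannot be improved in general (Klein and Young, 2015). Much less is needed under shape restrictions. If payoffs are concave in a one-dimensional action, two adjacent actions suffice (Benjamin and Goldman, 1994).

Quasiconcavity alone does not give a finite game a pure saddle point (Radzik, 1991). Duersch, Oechssler, and Schipper (2010, 2012) proved that quasiconcavity together with symmetry does. Ismail (2014) weakened their hypothesis to a condition on signs. Iimura and Watanabe (2014) and Iimura, Maruta, and Watanabe (2016) obtained related results for other symmetric games. These discrete concavity conditions arrange a player's actions on a line. On compact convex sets, by contrast, continuity and quasiconcavity yield a pure equilibrium in every dimension (Debreu, 1952).

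In this paper we ask how far the theorem of Duersch, Oechssler, and Schipper extends to the grid $\{1,\dots,n\}^d$. Pure saddle points are easily lost when $d\ge2$, but one might hope that a few actions still suffice. We show that they do not. With payoffs in $[-1,1]$ and $\varepsilon\ge1/n$, a quasiconcave symmetric zero-sum game can force every $\varepsilon$-optimal strategy to use on the order of $\varepsilon^{-2d/(d+1)}$ actions (Theorem 1).

For $d=2$ we prove an upper bound that matches this up to a factor of order $\log n$ (Theorem 2). Thus, if $n$ is at least $1/\varepsilon$ and at most polynomial in $1/\varepsilon$, a second dimension raises the worst-case number of actions from one to $\varepsilon^{-4/3+o(1)}$. For every $d\ge2$ we prove an upper bound of $\varepsilon^{-2+2^{1-d}+o(1)}$ that does not involve $n$. For $d\ge3$ we match the exponent of the lower bound only for games whose level sets are described by a bounded number of half-spaces. We leave the general case open.

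The exponent $2d/(d+1)$ is familiar from the discrepancy of half-spaces (Alexander, 1990; Matoušek, Welzl, and Wernisch, 1993; Matoušek, 1995). From that literature we borrow the Fourier method (Beck and Chen, 1987; Montgomery, 1994) and the combination of partial coloring with chaining. A different link between discrepancy and approximate equilibria appears in Arieli and Babichenko (2017).

Two further ingredients are needed here. The first is a way to place a discrepancy problem inside a game that is symmetric and quasiconcave on the entire grid, without giving up a dimension. The second deals with the fact that convex subsets of grids have unbounded Vapnik–Chervonenkis dimension, so that the standard upper bounds do not apply. We show that a common grid point of planar convex sets can be specified by two of the sets and one of $O(\log n)$ labels, where Doignon's (1973) theorem would use three sets. This is in the spirit of the fractional Helly theorem of Bárány and Matoušek (2003), which our proof does not use.

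Section 2 contains the lower and upper bounds. Section 3 applies them to relative payoff games.

## 2 Randomization in Symmetric Zero-Sum Games

### 2.1 Quasiconcave Games on Grids

Let $X=\{1,\dots,n\}^d$ with $n\ge2$. A *game* is a function $\pi:X\times X\to[-1,1]$ with $\pi(x,y)=-\pi(y,x)$, extended bilinearly to mixed strategies. Its value is zero. A mixed strategy *uses* the actions in its support. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$ unless stated otherwise.

**Definition 1 (Quasiconcave).** A set $U\subseteq X$ is *convex* if $U=X\cap\operatorname{conv}U$. A game is *quasiconcave* if every upper level set $\{x:\pi(x,y)\ge t\}$ of every column $y$ is convex.

For $d=1$ this says that each column is single-peaked, as in Duersch, Oechssler, and Schipper (2010). From now on $d\ge2$.

**Definition 2 ($\varepsilon$-optimal).** A mixed strategy $p$ is *$\varepsilon$-optimal* if $\pi(x,p)\le\varepsilon$ for all $x\in X$. It is *optimal* if this holds with $\varepsilon=0$.

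For exact optimality, quasiconcavity is of essentially no help.

**Proposition 1.** *There is a quasiconcave game on $X$ whose unique optimal strategy uses all actions if $n$ is odd, and all but one if $n$ is even.*

**Proof.** Let $S$ be $X$ or $X$ with one point removed, so that $|S|$ is odd. Choose a linear map $\phi:\mathbb R^d\to\mathbb R^2$ that is injective on $X$ and such that $\phi(S)$ is not collinear. For a point $o$ in the interior of $\operatorname{conv}\phi(S)$, put
$$W(x,y)=\det(\phi(x)-o,\ \phi(y)-o).$$
If $o$ avoids finitely many lines, each column of $W$ has distinct entries. Write $o=\sum_xp(x)\phi(x)$, where $p$ is a mixed strategy with support $S$. Then $Wp=0$.

Since $|S|$ is odd, there is a skew-symmetric matrix $E$ on $S\times S$ whose kernel is spanned by $p$. If an action was removed, extend $E$ skew-symmetrically by giving that action the payoff $-1$ against all of $S$.

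Let $\pi$ be $W+\eta E$, rescaled to $[-1,1]$. For small $\eta>0$, each column of $\pi$ is ordered like the corresponding column of $W$, which is affine in $x$. Hence $\pi$ is quasiconcave. For all but finitely many $\eta$, the restriction of $\pi$ to $S\times S$ has rank $|S|-1$.

The strategy $p$ is optimal. If $q$ is optimal, then $\pi(q,p)\ge0$, so $q$ is supported on $S$. Moreover, $\pi(p,q)=0$ forces $\pi(x,q)=0$ for all $x\in S$. Thus $q=p$. $\square$

### 2.2 The Lower Bound

Proposition 1 rests on a tiny perturbation and says little about approximate optimality. For that we need a robust construction. Let $n\ge3$ and $m=\lfloor(n-1)/2\rfloor$, and divide the grid into
$$B=\{x:x_1<n-m\},\qquad A=\{x:n-m\le x_1<n\},\qquad Z=\{x:x_1=n\}.$$
The next lemma uses the single layer $Z$ to force a player to solve an asymmetric game between $A$ and $B$.

**Lemma 1.** *Let $H:A\times B\to[1,\Lambda]$ and $v:B\to[0,\Lambda]$ satisfy the following conditions:*

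*(i) for each $y\in B$, the upper level sets of $H(\cdot,y)$ are convex;*

*(ii) for each $x\in A$ and each $t$, the set $A\cup\{y\in B:H(x,y)\le t\}$ is convex;*

*(iii) the upper level sets of $v$ are convex.*

*Let $g$ be the value of the matrix game $G(x,y)=H(x,y)-v(y)$, in which the maximizer chooses $x\in A$. Then there is a quasiconcave game on $X$ with the following property. If $\nu$ is $\varepsilon$-optimal and $\varepsilon\le\varepsilon_0$, then $\nu(A)>0$, and the conditional strategy $\mu=\nu(\cdot\mid A)$ satisfies*
$$G(\mu,y)\ge g-C\varepsilon\quad\text{for all }y\in B.$$
*Here $\varepsilon_0>0$ and $C$ depend only on $\Lambda$.*

**Proof.** Give an action $x\in Z$ the type $\mathsf a$, $\mathsf b$ or $\mathsf c$ according as $x_2=1$, $x_2=2$ or $x_2\ge3$. Actions of the same type will have the same payoffs. Put $V=v+2\Lambda+1$ and define the row player's payoff by
$$
\begin{array}{c|ccccc}
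 & x'\in A & y'\in B & \mathsf a&\mathsf b&\mathsf c\\ \hline
x\in A&0&H(x,y')&0&0&-1\\
y\in B&-H(x',y)&0&V(y)&-1&-1\\
\mathsf a&0&-V(y')&0&1&2\\
\mathsf b&0&1&-1&0&0\\
\mathsf c&1&1&-2&0&0
\end{array}
$$
This matrix is skew-symmetric. Dividing it by $3\Lambda+1$ affects only the constants, so we work with it unscaled and call it $\pi$.

*Quasiconcavity.* Write an upper level set of a column as $U_0\cup U_1$, with $U_0\subseteq A\cup B$ and $U_1\subseteq Z$. In every column the entries in rows $\mathsf a,\mathsf b,\mathsf c$ are monotone, so $U_1$ is convex. At level $t$, the set $U_0$ is as follows.

- In a column of $A$, it is empty if $t>0$, and is a set from (ii) otherwise.
- In a column of $B$, it is $A$ or $A\cup B$ if $t\le1$. Otherwise it is a set from (i), and $U_1=\emptyset$.
- In column $\mathsf a$, it is $A\cup B$ if $t\le0$. Otherwise it is a set from (iii), and $U_1=\emptyset$.
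- In columns $\mathsf b$ and $\mathsf c$, it is $\emptyset$, $A$ or $A\cup B$.

So $U_0$ is convex, and if both parts are nonempty then $A\subseteq U_0$. In that case, a grid point $w$ of $\operatorname{conv}(U_0\cup U_1)$ lies on a segment from some $u_0\in\operatorname{conv}U_0$ to some $u_1\in\operatorname{conv}U_1$. If $w\in Z$, then $w=u_1\in U_1$. Otherwise $w$ lies between $u_0$ and the point where the segment meets the hyperplane $x_1=n-1$. That point belongs to $\operatorname{conv}A$, so $w\in U_0$.

*Approximately optimal strategies.* Let $p,q$ be optimal strategies of the two players in $G$. Consider the measure
$$\sigma=p+q+\mathsf a+\big(V(q)-2H(p,q)\big)\,\mathsf b+H(p,q)\,\mathsf c .$$
Its five coefficients lie in $[1,3\Lambda+1]$. For $x\in A$ and $y\in B$, the table gives
$$\pi(x,\sigma)=G(x,q)-g\le0,\qquad \pi(y,\sigma)=g-G(p,y)\le0,$$
and $\pi(\cdot,\sigma)=0$ on $Z$. Hence
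$$\pi(\sigma,\nu)=-\pi(\nu,\sigma)\ge\sum_{x\in A}\nu(x)\big(g-G(x,q)\big)\ge0.\tag{1}$$
Each of $p,q,\mathsf a,\mathsf b,\mathsf c$ earns at most $\varepsilon$ against $\nu$. By (1), each of these five payoffs is therefore $O(\varepsilon)$ in absolute value.

Let $\alpha=\nu(A)$. Rows $\mathsf b$ and $\mathsf c$ show that $\nu(B)$ and $\nu(\mathsf a)$ both equal $\alpha+O(\varepsilon)$. Row $\mathsf a$ gives $\nu(\mathsf b)+2\nu(\mathsf c)\le(3\Lambda+1)\nu(B)+\varepsilon$. The masses sum to one, so $\alpha$ is bounded away from zero when $\varepsilon$ is small. Now (1) yields $G(\mu,q)\ge g-O(\varepsilon)$. Finally, for $y\in B$,
$$\pi(y,\nu)-\pi(q,\nu)=\alpha\big(G(\mu,q)-G(\mu,y)\big)+\big(\nu(\mathsf a)-\alpha\big)\big(v(y)-v(q)\big).$$
The left side is at most $O(\varepsilon)$, and the last term is $O(\varepsilon)$. The claim follows. $\square$

We will choose $G$ so that the maximizer must spread her actions evenly in every direction. Let $Q=[-\frac12,\frac12]^d$. For $\xi\in Q$, $z\in[-2,2]^{d-1}$ and $1\le i\le d$, put
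$$\ell_i(\xi,z)=\xi_i+z\cdot\xi_{-i},\qquad \ell_{d+i}=-\ell_i,$$
where $\xi_{-i}$ omits the $i$th coordinate. Then $|\ell_j|<d$. For a probability measure $\mu$ on $Q$, define the $1$-periodic functions
$$F_{j,z}(\eta)=\int\Big(\lfloor\ell_j(\xi,z)+\eta\rfloor-\eta+\tfrac12\Big)\,d\mu(\xi),\qquad 1\le j\le 2d.$$

**Lemma 2.** *If $\mu$ is supported on $N$ points and $F_{j,z}(\eta)\ge-\delta$ for all $j,z,\eta$, where $\delta>0$, then $N\ge c\,\delta^{-2d/(d+1)}$.*

**Proof.** For almost all $\eta$ we have $F_{d+i,z}(-\eta)=-F_{i,z}(\eta)$. Hence $|F_{i,z}|\le\delta$ almost everywhere.

Let $e(\cdot)$ be the usual $1$-periodic complex exponential and put $\hat\mu(\omega)=\int e(\omega\cdot\xi)\,d\mu(\xi)$. Write $\hat\mu_i(k,w)$ for $\hat\mu(\omega)$ with $\omega_i=k$ and $\omega_{-i}=w$. For $k\ne0$, the $k$th Fourier coefficient of $F_{i,z}$ is a fixed nonzero multiple of $\hat\mu_i(k,kz)/k$. By Parseval's identity,
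$$\sum_{k\ne0}k^{-2}|\hat\mu_i(k,kz)|^2\le C\delta^2 .\tag{2}$$

We next pass to integer frequencies. Fix a smooth compactly supported function on $\mathbb R^{d-1}$ that equals one on $[-\frac12,\frac12]^{d-1}$. Write it as $\zeta\mapsto\int\psi(u)e(u\cdot\zeta)\,du$, with $\psi$ rapidly decreasing. Then $\hat\mu_i(k,w)=\int\psi(u)\hat\mu_i(k,w+u)\,du$, and so
$$|\hat\mu_i(k,w)|^2\le C\int|\psi(u)|\,|\hat\mu_i(k,w+u)|^2\,du .$$
Sum this over the integer vectors $w$ with $\|w\|_\infty\le|k|$. Since $|\hat\mu|\le1$, the range $\|u\|_\infty>|k|$ contributes at most $Ck^{-2}$. In the remaining range substitute $w+u=kz$, and use that $\sum_w|\psi(kz-w)|\le C$. This gives
$$\sum_{\|w\|_\infty\le|k|}|\hat\mu_i(k,w)|^2\le Ck^{-2}+C|k|^{d-1}\int_{[-2,2]^{d-1}}|\hat\mu_i(k,kz)|^2\,dz .$$
Every nonzero $\omega\in\mathbb Z^d$ occurs on the left for some $i$ and some $k$ with $|k|=\|\omega\|_\infty$. By (2), for every positive integer $K$,
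$$\sum_{\|\omega\|_\infty<K}|\hat\mu(\omega)|^2\le C_1+C_1K^{d+1}\delta^2 ,\tag{3}$$
where $C_1$ depends only on $d$.

For a bound in the other direction we use the argument of Cassels and Montgomery (see Montgomery, 1994). The Fejér kernel
$$\Phi(\xi)=\sum_{\|\omega\|_\infty<K}\ \prod_i\Big(1-\frac{|\omega_i|}{K}\Big)e(\omega\cdot\xi)$$
is nonnegative, and $\Phi(0)=K^d$. So the left side of (3) is at least
$$\sum_{\xi,\xi'}\mu(\xi)\mu(\xi')\Phi(\xi-\xi')\ge K^d\sum_\xi\mu(\xi)^2\ge K^d/N.$$
With $K=\lceil(2C_1N)^{1/d}\rceil$ we obtain $K^{d+1}\delta^2\ge1$, which proves the lemma. $\square$

**Theorem 1.** *For all $d\ge2$ and $n\ge2$ there is a quasiconcave game on $\{1,\dots,n\}^d$ in which, for every $\varepsilon\in[0,1]$, every $\varepsilon$-optimal strategy uses at least*
$$c\,(\varepsilon+1/n)^{-2d/(d+1)}$$
*actions.*

**Proof.** By decreasing $c$, we may assume that $n>2d$ and that $\varepsilon$ is below any fixed positive constant.

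We introduce affine coordinates. Divide $Q$ into $m\times n\times\dots\times n$ equal boxes, and let $x\mapsto\xi(x)$ map $A$ affinely onto their centers. For $y\in A\cup B$, obtain $z(y)$ from $(y_2,\dots,y_d)$ by mapping $[1,n]$ affinely onto $[-2,2]$. Put $T=4d+1$. Let $\tau(y)$ be the affine function of $y_1$ that equals $0$ at $y_1=n-m-1$ and $2dT$ at $y_1=1$. Thus $\tau<0$ on $A$, and $0\le\tau\le2dT$ on $B$.

For $1\le j\le2d$ and $1\le k\le2d+1$, define the thresholds
$$\theta_{jk}(\xi,z)=(j-1)T+d+k-\ell_j(\xi,z).$$
They satisfy $(j-1)T<\theta_{jk}<jT$, and they increase in the lexicographic order of $(j,k)$. With $\lambda$ the uniform distribution on $Q$, let
$$h(\xi,z,\tau)=1+\#\{(j,k):\tau\ge\theta_{jk}(\xi,z)\},\qquad \bar h(\tau)=\inf_{z\in[-2,2]^{d-1}}\int h(\xi,z,\tau)\,d\lambda(\xi).$$
Set $H(x,y)=h(\xi(x),z(y),\tau(y))$ and $v(y)=\bar h(\tau(y))$.

The conditions of Lemma 1 hold with $\Lambda=1+2d(2d+1)$:

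(i) If $(j-1)T\le\tau(y)\le jT$, then $H(\cdot,y)$ is a nondecreasing function of the affine function $\ell_j(\xi(\cdot),z(y))$.

(ii) The set in question is $A$, or $A\cup B$, or $\{y\in A\cup B:\tau(y)<\theta_{jk}(\xi(x),z(y))\}$ for some $(j,k)$. The last inequality is affine in $y$.

(iii) The function $\bar h$ is nondecreasing.

Under $\lambda$, each $\ell_j(\cdot,z)$ has a density bounded by one. This has two consequences. First, $\bar h$ is Lipschitz with a constant depending only on $d$. Second, moving each $\xi$ to the center of its box changes the integral of $h$ by at most $C/n$. So the uniform strategy on $A$ guarantees $-C/n$ in $G$, and $g\ge-C/n$.

Let $\nu$ be $\varepsilon$-optimal in the game of Lemma 1, and regard $\mu=\nu(\cdot\mid A)$ as a measure on $Q$. Then
$$\int h(\xi,z,\tau)\,d\mu(\xi)-\bar h(\tau)\ge-C(\varepsilon+1/n)\tag{4}$$
whenever $(z,\tau)=(z(y),\tau(y))$ for some $y\in B$.

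Now take any $z\in[-2,2]^{d-1}$ and $1\le\tau\le2dT$. Choose $y\in B$ with
$$\|z(y)-z\|_\infty\le4/n,\qquad \tau-C/n\le\tau(y)\le\tau-2d/n.$$
Replacing $z$ by $z(y)$ moves each threshold by at most $2d/n$. Hence $h(\xi,z,\tau)\ge h(\xi,z(y),\tau(y))$ for all $\xi$. Since $\bar h$ is Lipschitz, (4) holds at $(z,\tau)$ too, with a larger constant.

Finally, let $\tau=(j-1)T+2d+\eta$ with $0\le\eta\le1$. Counting thresholds gives
$$h(\xi,z,\tau)=1+(j-1)(2d+1)+d+\lfloor\ell_j(\xi,z)+\eta\rfloor .$$
Under $\lambda$, the variable $\ell_j$ has mean zero and is uniform modulo one. So the last term has mean $\eta-\frac12$ for every $z$. The left side of (4) therefore equals $F_{j,z}(\eta)$, and Lemma 2 completes the proof. $\square$

The distinction between concavity and quasiconcavity is essential here. If the columns are restrictions of concave functions, a standard parity argument shows that $2^d$ actions suffice even for $\varepsilon=0$. Take an optimal $p$ that minimizes $\sum_xp(x)\|x\|^2$. If two actions in its support agreed modulo $2$, moving equal mass from both to their midpoint would preserve optimality and lower this sum.

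### 2.3 Upper Bounds

We now ask whether a stronger example than Theorem 1 could exist.

**Definition 3 (Representatives).** A set $Y\subseteq X$ *represents* the sets $U_1,\dots,U_r\subseteq X$ if for each $x\in X$ there is a $y\in Y$ that belongs to every $U_i$ containing $x$.

The representative $y$ may belong to more of the sets than $x$ does. This is harmless, because we only need to bound the opponent's payoff from above.

We use the partial coloring lemma of Lovett and Meka (2015, Theorem 4 of the arXiv version) in the following form. *Let $I$ be a finite set. If vectors $w_i\in\mathbb R^I$ and thresholds $c_i\ge0$ satisfy $\sum_i\exp(-c_i^2/16)\le|I|/16$, then there is an $s\in[-1,1]^I$ with $|\langle s,w_i\rangle|\le c_i\|w_i\|_2$ for all $i$ and with $|s(u)|=1$ for at least half of the coordinates $u$.* Their statement has $|s(u)|\ge1-\delta$ for arbitrarily small $\delta$, and our form follows by compactness.

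The next proof adapts the chaining argument of Matoušek (1995) to one-sided approximation. Its sampling step is the usual one for $\varepsilon$-nets (Haussler and Welzl, 1987).

**Lemma 3.** *Let $L\ge1$ and $D\ge2$. Suppose that, for every $r\ge1$, any $r$ upper level sets of columns of a game are represented by a set of at most $Lr^D$ actions. Then for $0<\varepsilon\le1$ the game has an $\varepsilon$-optimal strategy that uses at most*
$$C\,L^{1/(D+1)}\big(\varepsilon^{-2}\log(2L/\varepsilon)\big)^{D/(D+1)}$$
*actions, where $C$ depends only on $D$.*

**Proof.** Let $p$ be any strategy that uses $N\ge100$ actions. We construct a strategy $p'$ that uses at most $7N/8$ of them and satisfies
$$\max_x\pi(x,p')\le\max_x\pi(x,p)+C\,L^{1/(2D)}N^{-(D+1)/(2D)}\sqrt{\log(LN)} .\tag{5}$$
This suffices. Start with an optimal strategy and repeat the step until at most $N_1\ge100$ actions remain. The support sizes decrease geometrically, so the total error is at most a constant times the error term of (5) at $N=N_1$. Now take $N_1$ as in the statement.

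*Step 1: Nets.* For $u$ in the support of $p$, put $f_x(u)=\lfloor N\pi(x,u)\rfloor/N$. Consider the $2N^2$ sets
$$U(u,k)=\{x:\pi(x,u)\ge k/N\},\qquad k\in\mathbb Z,\ -N<k\le N.$$
They are represented by a set $Y$ with $|Y|\le L(2N^2)^D$. For each $x\in X$ there is a $y\in Y$ with $f_y\ge f_x$. At a cost of $1/N$, it is therefore enough to bound $\langle p',f_x\rangle$ for $x\in Y$.

Put $\rho(x,y)=\langle p,(f_x-f_y)_+\rangle$. If $u$ is drawn from $p$ and $k$ is uniform, then $U(u,k)$ contains $x$ but not $y$ with probability $\rho(x,y)/2$. For $j\ge0$, draw $\lceil2^{j+2}\log(2|Y|)\rceil$ such sets independently. By a union bound, with positive probability the following holds: whenever $x,y\in Y$ and $\rho(x,y)>2^{-j}$, some drawn set contains $x$ but not $y$.

Take representatives for the drawn sets, and replace each by its own representative in $Y$. We obtain $Y_j\subseteq Y$ with
$$|Y_j|\le S\,2^{jD},\qquad S=CL\log^D(LN)\ge L,$$
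such that each $x\in Y$ has some $y\in Y_j$ with $\rho(x,y)\le2^{-j}$. For $j<0$, a one-point set $Y_j\subseteq Y$ has this approximation property. For $J=\lceil\log_2(2N^2)\rceil$ we may take $Y_J=Y$.

*Step 2: Partial coloring.* Let $j_0<J$ be the largest integer with $S2^{j_0D}\le N/100$. Then $|Y_j|\le2^{(j-j_0)D}N/100$ for $j_0\le j\le J$. For $j>j_0$, give each $x\in Y_j$ a parent $x'\in Y_{j-1}$ with $\rho(x,x')\le2^{1-j}$.

Let $I$ consist of the $\lceil N/2\rceil$ least likely actions in the support, so that $p\le2/N$ on $I$. Apply the partial coloring lemma to the following vectors, restricted to $I$ and with products taken coordinatewise:

- $p$, and $pf_x$ for $x\in Y_{j_0}$, with threshold $0$;
- $p(f_x-f_{x'})$ for $x\in Y_j$ and $j_0<j\le J$, with threshold $4\sqrt{(D+1)(j-j_0)}$.

The sum in its hypothesis is at most $1+N/100+N/100\le N/32$, as required. Changing the sign of $s$ if necessary, at least $N/8$ of its coordinates equal $-1$. Extend $s$ by zero and put $p'=(1+s)p$. This is a mixed strategy that uses at most $7N/8$ actions.

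*Step 3: The error.* Let $b=\max_x\langle p,f_x\rangle$. Fix $x\in Y$ and put $\gamma=b-\langle p,f_x\rangle$. Let $x=x_J,\dots,x_{j_0}$ be its chain of parents. Along the chain, $\langle p,f_{x_j}\rangle\ge b-\gamma-2^{1-j}$. Hence
$$\langle p,|f_{x_j}-f_{x_{j-1}}|\rangle=2\rho(x_j,x_{j-1})+\langle p,f_{x_{j-1}}-f_{x_j}\rangle\le\gamma+6\cdot2^{-j}.$$
The corresponding vector in Step 2 thus has squared norm at most $4(\gamma+6\cdot2^{-j})/N$. Summing along the chain gives
$$\begin{aligned}\langle p'-p,f_x\rangle&\le C(J-j_0)^{3/2}\sqrt{\gamma/N}+C\sqrt{2^{-j_0}/N}\\&\le\gamma+C(J-j_0)^3/N+C\sqrt{2^{-j_0}/N}.\end{aligned}$$
Here $2^{-j_0}\le C(S/N)^{1/D}$ and $(J-j_0)^3\le C(SN)^{1/(2D)}$. Since $D\ge2$, we obtain
$$\langle p',f_x\rangle\le b+CS^{1/(2D)}N^{-(D+1)/(2D)},$$
and (5) follows. $\square$

In the plane, convex sets have a nearly quadratic number of representatives.

**Lemma 4.** *Any $r$ convex subsets of $\{1,\dots,n\}^2$ are represented by a set of at most $Cr^2\log n$ points.*

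**Proof.** We mark $O(r^2\log n)$ integer points so that every nonempty intersection of the given sets contains a marked point. The marked points in $X$, together with one arbitrary action, then represent the sets.

*Coordinates.* Fix an irrational $\theta\in(\frac1{2n},\frac1n)$ and use the area-preserving coordinates $t=x_1+\theta x_2$ and $s=x_2$. The words "left", "first" and "last" refer to $t$, and "above" refers to $s$. Distinct integer points have distinct values of $t$. On $X$ these values lie in $[1,n+1]$ and differ by at least $1/(2n)$.

Discard the empty sets. The convex hull of each remaining set has no vertical edge. It can therefore be written as $\{f(t)\le s\le g(t)\}$, with $f:\mathbb R\to\mathbb R$ convex and $g:\mathbb R\to\mathbb R$ concave. We continue these functions steeply beyond the hull. Then for each of the at most $r^2$ *pairs* $(f,g)$, possibly taken from different sets,
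$$I(f,g)=\{t:f(t)\le g(t)\}$$
is empty or a closed subinterval of $[0,n+2]$.

Let $\ell$ be a line through two integer points, and let $v$ be its primitive integer direction with $t(v)>0$. The *height* of a point $u$ over $\ell$ is $\det(v,u-u_0)$, where $u_0\in\ell$. This is $t(v)$ times the signed vertical distance from $\ell$.

*Marking.* Fix a pair $(f,g)$. Call a triple $(\ell,\tau,S)$ *admissible* for it if

- $\tau$ is an endpoint of $I(f,g)$;
- $S\in[\frac1{2n},2n+4]$ is an integer power of two, and $t(v)\le S$;
- over some subinterval of $[\tau-10S,\tau+10S]$ of length $S/4$, the graph of $f$ or the graph of $g$ stays at heights in $[-10,10]$ over $\ell$.

For given $\tau$ and $S$ there are only $O(1)$ such lines. Indeed, the subinterval contains two consecutive points of $\tau+\frac S8\mathbb Z$. There are $O(1)$ choices for the corresponding points $u,u'$ on the graph. The vector $v$ then lies in the parallelogram
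$$|t(v)|\le S,\qquad|\det(v,u'-u)|\le20,$$
whose area is an absolute constant. This parallelogram contains $O(1)$ primitive vectors: either its integer points are collinear, or Pick's formula bounds their number. Given $v$, the bound on the height of $u$ leaves $O(1)$ lines. So each pair has $O(\log n)$ admissible triples.

For each admissible triple, mark the following points if they exist:

- the first and last integer points of $\ell$ on or above the graph of $f$;
- the first and last integer points of $\ell$ on or below the graph of $g$;
- the first integer point of $\ell$ with $t\ge\tau+S$.

For each endpoint $\tau$ of $I(f,g)$, also mark the first point of $X$ with $t\ge\tau$.

*Finding a marked point.* Consider a nonempty subfamily with a common grid point, and let $P$ be the intersection of its convex hulls. From now on, all functions $f$ and $g$ come from this subfamily. Let $z$ be the leftmost point of $P$ and let $y$ be its leftmost integer point. Then $t(z)$ is the left endpoint of some $I(f_1,g_1)$, and $z$ lies on the graphs of both $f_1$ and $g_1$.

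Put $T=t(y)-t(z)$. If $T<1/(2n)$, then $y$ is marked. Otherwise let $S$ be the power of two with $T\le S<2T$. The closed parallelogram
$$|t(v)|\le T/2,\qquad|\det(v,y-z)|\le2$$
has area $4$. By Minkowski's theorem it contains a primitive integer vector $v$, and we may take $t(v)>0$. Let $\ell=y+\mathbb Rv$.

Shift and rescale $t$ so that $t(z)=0$ and $t(y)=1$, and take the height over $\ell$ as second coordinate. In these units $1\le S<2$, and consecutive integer points of $\ell$ are $e\le\frac12$ apart. The marking is unaffected if we interchange "above" with "below" and the $f$'s with the $g$'s. So we may assume that
$$z=(0,\zeta)\ \text{ with }\ 0\le\zeta\le2,\qquad y=(1,0).$$

Every $g$ is nonnegative on $[0,1]$, but the integer point $(1-e,0)$ is not in $P$. Hence, if $f_2$ maximizes $f(1-e)$, then $f_2(1-e)>0\ge f_2(1)$. By convexity,
$$f_2>0\ \text{ on }(-\infty,1-e],\qquad f_2\le2\ \text{ on }[0,1].\tag{6}$$
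In particular, $y$ is the first integer point of $\ell$ on or above the graph of $f_2$.

**Case A** (some $I(f_2,g)$ has an endpoint $\tau\in[-8,8]$). By (6), $0<f_2\le2$ on $[0,\frac12]$. So $(\ell,\tau,S)$ is admissible for $(f_2,g)$, and $y$ is marked.

Suppose from now on that Case A does not occur. Then each $g-f_2$ is concave and nonnegative on $[-8,8]$. It follows that
$$(g-f_2)(t)\le2\,(g-f_2)(\tilde t)\quad\text{for all }g\text{ and all }t,\tilde t\in[0,3].\tag{7}$$
Put $w=(g_1-f_2)(0)=\zeta-f_2(0)\in[0,2]$. By (6) and (7), $0\le g_1\le6$ on $[0,1]$. Thus $(\ell,0,S)$ is admissible for $(f_1,g_1)$. Let $y'=(t',0)$ be the last integer point of $P$ on $\ell$, and put $t''=t'+e$.

**Case B** ($t'\ge\frac52$). The first integer point of $\ell$ with $t\ge S$ lies between $y$ and $y'$. It is marked and belongs to $P$.

**Case C** ($t'<\frac52$ and $g(t'')<0$ for some $g$). Let $g_2$ minimize $g(t'')$. Then $y'$ is the last integer point of $\ell$ on or below the graph of $g_2$. Since $t''<3$, two applications of (7) give $g_2-f_2\le4w$ on $[0,3]$. Hence $0\le g_2\le10$ on $[0,1]$.

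We claim that $I(f_1,g_2)$ has an endpoint $\tau\in[-7,0]$. If $w=0$, then $g_1(t'')=f_2(t'')$, so we may take $g_2=g_1$ and $\tau=0$. Suppose that $w>0$, and let $a$ be the affine function that agrees with $f_2$ at $0$ and at $1-e$.

- The convex function $f_1-a$ equals $w$ at $0$. By the choice of $f_2$, it is nonpositive at $1-e$. So it is at least $8w$ at $-7$.
- The concave function $g_2-a$ is at most $4w$ at $0$. It is nonnegative at $8$, because $g_2(8)\ge f_2(8)\ge a(8)$. So it is at most $\frac{15}2w$ at $-7$.

Thus $I(f_1,g_2)$ contains $0$ but not $-7$, which proves the claim. The triple $(\ell,\tau,S)$ is admissible for $(f_1,g_2)$, and $y'$ is marked.

**Case D** ($t'<\frac52$ and $g(t'')\ge0$ for all $g$). Since $(t'',0)\notin P$, some $f_3$ satisfies $f_3(t'')>0\ge f_3(t')$. Then $f_3>0$ on $[t'',\infty)$, and $y'$ is the last integer point of $\ell$ on or above its graph. There are two possibilities.

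- Suppose that $g_1(1)\le g_1(0)$. Then $g_1\le6$ on $[0,\infty)$. Let $\tau\ge1$ be the right endpoint of $I(f_3,g_1)$. Either $\tau\le t''$, or $g_1(\tau)=f_3(\tau)>0$. In both cases $0\le g_1\le6$ on $[0,\tau]$.
- Suppose that $g_1(1)>g_1(0)$. Then $g_1\le6$ on $(-\infty,1]$. Let $\tau<0$ be the left endpoint of $I(f_2,g_1)$. By (6), $g_1(\tau)=f_2(\tau)>0$. So $0\le g_1\le6$ on $[\tau,1]$.

In the original units, the interval just found has a length $T'\in[T,n+2]$. Let $S'$ be the power of two with $T'\le S'<2T'$. Then $(\ell,\tau,S')$ is admissible for $(f_3,g_1)$ or for $(f_2,g_1)$, respectively. Accordingly, $y'$ or $y$ is marked.

In every case $P$ contains a marked integer point. By convexity, this point belongs to all sets of the subfamily. $\square$

**Theorem 2.** *Let $d\ge2$, $n\ge2$ and $0<\varepsilon\le1$. Every quasiconcave game on $\{1,\dots,n\}^d$ has an $\varepsilon$-optimal strategy that uses at most*

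*(i) $C\big(\varepsilon^{-2}\log(2/\varepsilon)\big)^{1-2^{-d}}$ actions;*

*(ii) $C\,\varepsilon^{-4/3}\log n$ actions, if $d=2$;*

*(iii) $C_{d,k}\big(\varepsilon^{-2}\log(2/\varepsilon)\big)^{d/(d+1)}$ actions, if every upper level set of a column is the intersection of $X$ with a Boolean combination of at most $k$ half-spaces.*

**Proof.** (i) Doignon (1973) proved that if finitely many convex sets in $\mathbb R^d$ have no common integer point, then some $2^d$ or fewer of them have none. Let $y$ be the lexicographically smallest common point of some convex sets $U_i\subseteq X$. Apply Doignon's theorem to the sets $\operatorname{conv}U_i$ together with the convex set of points that precede $y$ lexicographically. It shows that $y$ is already the smallest common point of at most $2^d-1$ of the $U_i$. So Lemma 3 applies with $D=2^d-1$ and a constant $L$.

(ii) If $\varepsilon<n^{-2}$, the bound exceeds the number of actions. Otherwise apply Lemmas 3 and 4 with $D=2$ and $L=C\log n$, noting that $\log(2L/\varepsilon)\le C\log n$.

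(iii) An arrangement of $kr$ hyperplanes has $O((kr)^d)$ relatively open faces. Choose one action from each face that meets $X$, and apply Lemma 3 with $D=d$. $\square$

Part (iii) is essentially the classical bound for half-spaces, and its proof does not use quasiconcavity. We include it because the games of Theorem 1 satisfy its hypothesis with $k=4$. Hence the exponent $2d/(d+1)$ is exact for these games in every dimension. A larger exponent for $d\ge3$, if there is one, would require level sets of unbounded complexity.

## 3 Applications to Relative Payoff Games

Consider a symmetric two-player game on $X$ with payoff function $u:X\times X\to[0,1]$, not necessarily zero-sum. Its relative payoff is $\Delta(x,y)=u(x,y)-u(y,x)$. Following Schaffer (1988), an action $x^*$ is a finite population evolutionary stable strategy (fESS) if $\Delta(x^*,x)\ge0$ for all $x$. On a line, quasiconcavity of $\Delta$ guarantees a fESS (Duersch, Oechssler, and Schipper, 2010, Corollary 4). On a grid we allow lotteries and a small advantage for the mutant.

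**Definition 4 ($\varepsilon$-fESS).** A mixed strategy $p$ is an *$\varepsilon$-fESS* if $u(p,x)\ge u(x,p)-\varepsilon$ for all $x\in X$.

**Corollary 1.** *Let $0<\varepsilon\le1$. If $\Delta$ is quasiconcave, there is an $\varepsilon$-fESS whose support satisfies the bounds that Theorem 2 gives for $\Delta$. Conversely, for all $d\ge2$ and $n\ge2$ there is a symmetric game with quasiconcave relative payoff in which every $\varepsilon$-fESS uses at least $c(\varepsilon+1/n)^{-2d/(d+1)}$ actions.*

**Proof.** The $\varepsilon$-fESS are exactly the $\varepsilon$-optimal strategies of $\Delta$. For the converse, take $\pi$ from Theorem 1 and put $u=(1+\pi)/2$, so that $\Delta=\pi$. $\square$

**Example 1 (Contest with Two Instruments).** Two contestants each choose integer levels of two instruments. The lead of $x$ over $y$ is $\Phi(x,y)=f(x)-f(y)+x^\top My$, with $f$ concave and $M$ skew-symmetric. The payoff is $u=W(\Phi)$ for a nondecreasing prize schedule $W:\mathbb R\to[0,1]$, which may have jumps. Then $\Delta=W(\Phi)-W(-\Phi)$ is a nondecreasing function of $\Phi$, and $\Phi$ is concave in $x$. So $\Delta$ is quasiconcave, and there is an $\varepsilon$-fESS that uses $O(\varepsilon^{-4/3}\log n)$ actions.

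**Example 2.** On $X=\{1,2\}^2$, let $u(x,y)=\frac12+\det(x-o,y-o)$ with $o=(\frac32,\frac32)$. This payoff is affine in each argument. Yet each action is beaten by its clockwise neighbor with relative payoff $1$, so there is no fESS. Corollary 5 of Duersch, Oechssler, and Schipper (2010) asserts the existence of a fESS for concave-convex payoffs on finite subsets of $\mathbb R^m$. The example shows that it must be restricted to $m=1$.

## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* 10, 115–136.

Althöfer, I. (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* 199, 339–355.

Arieli, I., and Babichenko, Y. (2017). Simple approximate equilibria in games with many players. arXiv:1701.07956.

Bárány, I., and Matoušek, J. (2003). A fractional Helly theorem for convex lattice sets. *Advances in Mathematics* 174, 227–235.

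Beck, J., and Chen, W. W. L. (1987). *Irregularities of Distribution*. Cambridge University Press.

Benjamin, A. T., and Goldman, A. J. (1994). Localization of optimal strategies in certain games. *Naval Research Logistics* 41.

Debreu, G. (1952). A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences* 38, 886–893.

Doignon, J.-P. (1973). Convexity in cristallographical lattices. *Journal of Geometry* 3, 71–85.

Duersch, P., Oechssler, J., and Schipper, B. C. (2010). Pure saddle points and symmetric relative payoff games. arXiv:1003.4277.

Duersch, P., Oechssler, J., and Schipper, B. C. (2012). Pure strategy equilibria in symmetric two-player zero-sum games. *International Journal of Game Theory* 41, 553–564.

Haussler, D., and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. *Discrete and Computational Geometry* 2, 127–151.

Iimura, T., Maruta, T., and Watanabe, T. (2016). Two-person pairwise solvable games. NUPRI Working Paper 2016-02.

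Iimura, T., and Watanabe, T. (2014). Existence of a pure strategy equilibrium in finite symmetric games where payoff functions are integrally concave. *Discrete Applied Mathematics* 166, 26–33.

Ismail, M. S. (2014). A sufficient condition on the existence of pure equilibrium in two-person symmetric zerosum games. GSBE Research Memorandum 035, Maastricht University.

Klein, P., and Young, N. E. (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing* 44.

Lipton, R. J., and Young, N. E. (1994). Simple strategies for large zero-sum games with applications to complexity theory. *Proceedings of the 26th ACM Symposium on Theory of Computing*, 734–740.

Lovett, S., and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44. arXiv:1203.5747.

Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete and Computational Geometry* 13, 593–601.

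Matoušek, J., Welzl, E., and Wernisch, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13, 455–466.

Montgomery, H. L. (1994). *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

Radzik, T. (1991). Saddle point theorems. *International Journal of Game Theory* 20, 23–32.

Schaffer, M. E. (1988). Evolutionarily stable strategies for a finite population and a variable contest size. *Journal of Theoretical Biology* 132, 469–478.
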